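# DISTRIBUTION CALIBRATION UNDER DRIFT WITH POLYLOGARITHMIC DEPENDENCE ON LABEL RESOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online quantile methods guarantee correct coverage on average over time. Someone who acts on a forecast needs more: among the rounds that receive this forecast, the labels should follow it. We study this property, distribution calibration, for randomized forecasters facing arbitrary drift that does not see their current random draw. For labels with $N$ ordered values and expected Kolmogorov error $\varepsilon$, the guarantees we know of need a number of rounds polynomial in $N$. We prove that $(\log N)^{\tilde\Theta(1/\varepsilon)}$ rounds are necessary and sufficient for small $\varepsilon$ and large $N$. More generally, calibration on any family of events of VC dimension $d$ takes at most $(d\log N/\varepsilon)^{O(d/\varepsilon^2)}$ rounds. This exponent is the i.i.d. sample complexity, and it is optimal in the worst case when $d\gtrsim\log(1/\varepsilon)$. Both upper bounds come from a reduction of arbitrary sequences to independent samples with known laws.

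## 1 INTRODUCTION

A probabilistic forecast is useful when it can be taken at face value. In regression, the usual requirement is that the label falls below the predicted $\alpha$-quantile on an $\alpha$ fraction of rounds. Anonymous (n.d.) enforce this under distribution drift, with an error that depends only logarithmically on the label range. However, such a guarantee averages over different forecasts. A forecaster can meet it while underestimating every surge and overestimating every quiet week. That paper also treats only finitely many quantiles, and it leaves other definitions of calibration to future work.

Our goal is *distribution calibration* (Song et al., 2019): all quantiles should be correct conditional on the entire forecast. For i.i.d. labels, $O(1/\varepsilon^2)$ observations determine a forecast with error $\varepsilon$, however finely the labels are recorded. Under drift, the methods we know of need polynomially many rounds in the number $N$ of label values, which is exponential in the number of bits of a label. One obstacle appears already on an increasing sequence of labels, where forecasts supported on past labels have the largest possible error.

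Our main technical contribution is a reduction to independent data. Sample one future label at each of $\ell$ geometrically separated time scales. We show that a forecaster can name $\ell$ distributions in advance so that, on average over time, a given bounded test scores these labels almost as well as independent draws from those distributions. This holds on every sequence, and the ratio between consecutive scales need only be proportional to $\log N$.

We obtain the following results for expected error, assuming that nature does not see the forecaster's current random draw.

- For any family of events of VC dimension $d$, $(d\log N/\varepsilon)^{O(d/\varepsilon^2)}$ rounds suffice (Theorem 1).
- For ordered labels and Kolmogorov error, the exponent improves to $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ (Theorem 2).
- For bounded real labels with bounded conditional density, we get the same exponent, strictly ordered quantiles, and nearly the pinball loss of any initial forecaster (Corollary 1).
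- For small $\varepsilon$ and large $N$, an exponent $\Omega(1/\varepsilon)$ is necessary for ordered labels. An exponent $\Omega(d/\varepsilon^2)$ is necessary for some families when $d\gtrsim\log(1/\varepsilon)$ (Theorem 3).

These results concern the number of rounds. We do not claim polylogarithmic running time.

## 2 Problem Setup and Background

Let $\mathcal Y$ be a set of $N\ge3$ labels. Let $\mathcal C$ be a family of subsets of $\mathcal Y$ with VC dimension $d\geq1$. For a signed measure $\mu$ on $\mathcal Y$, write
$$\|\mu\|=\max_{C\in\mathcal C}|\mu(C)|.$$
The main example is the family of *thresholds* $\{1,\dots,y\}$ on $[N]=\{1,\dots,N\}$, which gives the Kolmogorov norm. Another example is the family of halfspaces on a finite subset of $\mathbb R^D$. It has $d\le D+1$ and tests the forecast of every linear combination of $D$ quantities.

In round $t=1,\dots,T$:

1. Nature chooses a hidden label $Y^t\in\mathcal Y$, knowing the algorithm and all earlier rounds.
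2. The forecaster outputs a distribution $F^t$ on $\mathcal Y$, using fresh randomness.
3. Nature reveals $Y^t$.

Nature is *oblivious* if it draws all labels in advance.

**Definition 1.** *With $\delta_y$ the point mass at $y$, the distribution calibration error is*
$$\mathrm{Cal}_T=\frac1T\sum_F\Big\|\sum_{t\le T:\,F^t=F}(\delta_{Y^t}-F)\Big\|,$$
*where the sum runs over the distinct forecasts used. Let $T^*(\varepsilon)$ be the least $T_0$ such that, for every $T\ge T_0$, some algorithm has $\mathbb E\,\mathrm{Cal}_T\le\varepsilon$ against every nature.*

We assume $0<\varepsilon\le1/2$ throughout.

Anonymous (n.d.) allow nature to see the current forecast. For Definition 1 this would make the problem impossible, as in Oakes (1985). With thresholds, nature could play $1$ when $F^t(\{1\})\le1/2$ and $N$ otherwise, forcing error at least $1/2$.

### 2.1 Calibration with Independent Labels

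Suppose $Y_j\sim p_j$ are independent, for $j=1,\dots,\ell$. Symmetrization and the entropy bound for VC classes (Dudley, 1978) give an absolute constant $c_0$ such that
$$\mathbb E\Big\|\frac1\ell\sum_{j=1}^\ell(\delta_{Y_j}-p_j)\Big\|\le c_0\sqrt{d/\ell}.\tag{1}$$
The $p_j$ need not be equal. Thus the single forecast $\frac1\ell\sum_jp_j$ is nearly calibrated on these labels, with no dependence on $N$. We will transfer this guarantee to arbitrary sequences.

## 3 Distribution Calibration under Drift

Section 3.1 gives a basic algorithm for every family $\mathcal C$. Section 3.2 improves it for thresholds, and Section 3.3 returns to real labels.

### 3.1 A Basic Algorithm

Fix positive integers $\ell,M$ and an even integer $H\ge2$. For $j=0,\dots,\ell$, divide time into consecutive *$j$-blocks* of length $MH^j$. We call the $0$-blocks *units* and put $L=MH^\ell$. For a unit $u$, let $I_j(u)$ be the $j$-block containing $u$, and let $I_j^+(u)$ be the next $j$-block.

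Consider a sequence of outcomes in a finite set $\mathcal O$. Let $\nu_j(u)$ be their empirical distribution on $I_j^+(u)$, and write $\nu(u)=(\nu_1(u),\dots,\nu_\ell(u))$.

A *test* is any function $\Lambda(p;o_1,\dots,o_\ell)\in[0,1]$, where $p=(p_1,\dots,p_\ell)$ is a tuple of distributions on $\mathcal O$. For another such tuple $\mu$, let $\Lambda(p;\mu)$ be the expectation of the test under independent $o_j\sim\mu_j$.

**Proposition 1 (Reduction to independent outcomes).** *For every test $\Lambda$, there is a deterministic rule that chooses a tuple $p(u)$ before each unit $u$ begins and has the following property. For every outcome sequence and every $\ell$-block $I$,*
$$\operatorname*{avg}_{u\subset I}\Lambda(p(u);\nu(u))\le\operatorname*{avg}_{u\subset I}\Lambda(p(u);p(u))+\ell\sqrt{\frac{\ln|\mathcal O|}{H}}.$$

The rule does not try to make $p_j(u)$ close to $\nu_j(u)$. It runs exponential weights to find the outcomes that would be *worst for the test* in position $j$. Replacing a draw from $p_j(u)$ by a real outcome then does little further harm on average.

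We apply the proposition with $\mathcal O=\mathcal Y$ and
$$\Lambda(p;y_1,\dots,y_\ell)=\Big\|\frac1\ell\sum_j(\delta_{y_j}-p_j)\Big\|.\tag{2}$$
It remains to issue the forecast prepared at $u$ equally often, in expectation, at each of the $\ell$ scales.

**Algorithm 1** Basic Forecasting Algorithm

1. Before each unit $u$, obtain $p(u)$ from Proposition 1 and store $F_u=\frac1\ell\sum_jp_j(u)$.
2. In the first $L$ rounds, output an arbitrary fixed forecast.
3. In each later round, draw $j\in[\ell]$ uniformly. Draw a uniform unit $u$ from the $j$-block immediately before the current $j$-block. Output $F_u$.

**Theorem 1.** *For every nature and every $T\ge L$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Cal}_T\le c_0\sqrt{\frac d\ell}+\ell\sqrt{\frac{\ln N}H}+2\sqrt{\frac{\ln(2|\mathcal C|)}M}+\frac{3L}T.$$
*Consequently, $T^*(\varepsilon)\le(d\ln N/\varepsilon)^{O(d/\varepsilon^2)}$.*

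For fixed $d$ and $\ell$, the error bound for $\ell$ independent observations is therefore reached, up to a constant, in $O((\log N)^{\ell+1})$ rounds of arbitrary drift.

### 3.2 Improving the Basic Algorithm with Feedback

Algorithm 1 gives every scale the same weight, so it inherits the sampling error $1/\sqrt\ell$. For thresholds, feedback reduces this error to $O(\log^2\ell/\ell)$. A forecast takes less weight from rounds that would increase its accumulated error, and more from rounds that would reduce it.

This raises two difficulties. First, the weights depend on the current label, which is hidden. We address this by announcing a surrogate distribution for the label. Second, the weights no longer sum to one in each round. We address this by passing unassigned rounds to another copy of the algorithm.

**Theorem 2.** *For thresholds on $[N]$,*
$$T^*(\varepsilon)\le(\ln N/\varepsilon)^{O(\varepsilon^{-1}\ln^2(1/\varepsilon))}.$$

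### 3.3 Feasibility and Proper Scores in Regression

Now let $Y^t\in[-B,B]$. Before each round, an arbitrary initial forecaster supplies a nondecreasing quantile function $\tilde Z^t:(0,1)\to[-B,B]$, possibly using features. Assume that $Y^t$ has density at most $\rho$, conditional on the past, the features and $\tilde Z^t$. As before, nature does not see our current draw. We measure accuracy by the integrated pinball loss
$$\mathcal L(Z,y)=\int_0^1(\mathbb I(y\le Z_\alpha)-\alpha)(Z_\alpha-y)\,d\alpha.$$

**Corollary 1.** *Under these assumptions, with $B$ and $\rho$ known, let $T\ge(\ln(3+B\rho)/\varepsilon)^{c\,\varepsilon^{-1}\ln^2(1/\varepsilon)}$ for a sufficiently large absolute constant $c$. There is an algorithm with strictly increasing quantile functions $Z^t$ such that*
$$\mathbb E\,\frac1T\sum_Z\sup_{0<\alpha<1}\Big|\sum_{t:\,Z^t=Z}(\mathbb I(Y^t\le Z_\alpha)-\alpha)\Big|\le\varepsilon\tag{3}$$
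*and*
$$\mathbb E\,\frac1T\sum_t\big(\mathcal L(Z^t,Y^t)-\mathcal L(\tilde Z^t,Y^t)\big)\le\varepsilon B.$$

## 4 Related Work

Time-averaged coverage under drift is studied by Anonymous (n.d.), Gibbs & Candès (2021) and Angelopoulos et al. (2023). Ding et al. (2025) and Liu et al. (2026) obtain it for many non-crossing levels. These guarantees do not condition on the forecast.

Conditioning on the forecast against an adversary goes back to Foster & Vohra (1998). Approachability over a net of forecasts (Mannor & Stoltz, 2010) takes $N^{O(1/\varepsilon)}$ rounds in our threshold setting. For a single quantile, the bounds of Hu et al. (2025) depend polynomially on the density bound.

The closest general results are those of Peng (2025) and Fishelson et al. (2025). The latter calibrate in any norm in $\exp(\tilde O(\kappa/\varepsilon^2))$ rounds, where $\sqrt{\kappa T}$ is the regret of the associated online linear problem. For thresholds, $\kappa=\Theta(\log N)$, so this bound is polynomial in $N$. Theorem 1 moves $\log N$ to the base and leaves the i.i.d. complexity in the exponent. See Fishelson & Mohri (2026) for further work in this line. We know of no earlier bound for Definition 1 with thresholds that is subpolynomial in $N$.

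Our proofs borrow several ideas.

- Running no-regret learners at separated time scales comes from the swap regret reductions of Dagan et al. (2024) and Peng & Rubinstein (2024).
- Completing a partial sample with simulated outcomes resembles random playout (Rakhlin et al., 2012).
- Lemma 2 is a form of online thinning (Dwivedi et al., 2019). Its proof adapts the self-balancing walk of Alweiss et al. (2021).
- Announcing a surrogate distribution follows the minimax approach to calibration (Hart, 2025; Zhang, 2026).
- Our hard sequences adapt the nested constructions for sign preservation of Qiao & Valiant (2021) and Dagan et al. (2025, Lemma 7.1).

## 5 Lower Bounds

We show that the large exponents above cannot be avoided. For labels in $[n]^r$, the *coordinate thresholds* are the events $\{y:y_i\le z\}$. They test the marginal forecasts of $r$ simultaneous time series. They cut out at most $rk+1$ subsets of any $k$ points, so their VC dimension is at most $3\log_2r$ for $r\ge2$.

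**Theorem 3.** *In each case below, for positive integers $\ell,H$ and every $T\le H^\ell$, an oblivious nature forces the stated error on every algorithm.*

*(a) For thresholds with $N\ge(32\ell^3+1)^{\ell(H+1)}$, we have $\mathbb E\,\mathrm{Cal}_T\ge1/(8\ell)$.*

*(b) Let $\varepsilon$ be below a sufficiently small absolute constant, $r\ge\varepsilon^{-10}$, and $\ell=\lfloor\ln r/(576\varepsilon^2)\rfloor$. For coordinate thresholds on $[n]^r$ with $n\ge3^{\ell(H+1)}$, we have $\mathbb E\,\mathrm{Cal}_T\ge3\varepsilon/2$.*

Take $\ell=\lfloor1/(9\varepsilon)\rfloor$ in (a) and combine it with Theorem 2. For thresholds, every fixed small $\varepsilon$, and all sufficiently large $N$,
$$(\ln N)^{\Omega(1/\varepsilon)}\le T^*(\varepsilon)\le(\ln N)^{O(\varepsilon^{-1}\ln^2(1/\varepsilon))}.$$
Likewise, (b) and Theorem 1 give $T^*(\varepsilon)=(\ln N)^{\Theta(\ln r/\varepsilon^2)}$ for fixed $r,\varepsilon$ as in (b) and sufficiently large $n$. Hence the exponent in Theorem 1 is optimal up to a constant factor, in the worst case over families of VC dimension at most $d$, whenever $d\ge30\log_2(1/\varepsilon)+3$.

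## 6 Conclusion

At any fixed accuracy, a randomized forecaster can calibrate an entire predictive distribution under drift in a number of rounds polynomial in the bit length of the labels. For ordered labels the degree of this polynomial is $\tilde\Theta(1/\varepsilon)$. The short-series guarantees available for average coverage therefore cannot extend to distribution calibration. It remains open to remove the factor $\log^2(1/\varepsilon)$ and to achieve running time polylogarithmic in $N$.

## REFERENCES

R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.

A. Angelopoulos, E. Candès, and R. Tibshirani. Conformal PID control for time series prediction. *NeurIPS*, 2023.

Anonymous. Provably calibrated regression under distribution drift. Manuscript under double-blind review, n.d.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

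Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich. From external to swap regret 2.0. *STOC*, 2024.

Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg, and P. Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. *STOC*, 2025. arXiv:2406.13668.

T. Ding, I. Gibbs, and R. Tibshirani. Calibrated multi-level quantile forecasting. arXiv:2512.23671, 2025.

R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 1978.

R. Dwivedi, O. Feldheim, O. Gurel-Gurevich, and A. Ramdas. The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields*, 2019.

M. Fishelson, N. Golowich, M. Mohri, and J. Schneider. High-dimensional calibration from swap regret. *NeurIPS*, 2025.

M. Fishelson and M. Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740, 2026.

D. Foster and R. Vohra. Asymptotic calibration. *Biometrika*, 1998.

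I. Gibbs and E. Candès. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.

S. Hart. Calibrated forecasts: The minimax proof. 2025.

L. Hu, H. Luo, S. Senapati, and V. Sharan. Efficient swap multicalibration of elicitable properties. arXiv:2511.04907, 2025.

T. Liu, E. Dobriban, and F. Orabona. A black-box reduction from regret to multi-level coverage. arXiv:2611.12059, 2026.

S. Mannor and G. Stoltz. A geometric proof of calibration. *Mathematics of Operations Research*, 2010.

D. Oakes. Self-calibrating priors do not exist. *Journal of the American Statistical Association*, 1985.

B. Peng. High dimensional online calibration in polynomial time. Preprint, 2025.

B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.

M. Qiao and G. Valiant. Stronger calibration lower bounds via sidestepping. *STOC*, 2021.

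A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. *NeurIPS*, 2012.

H. Song, T. Diethe, M. Kull, and P. Flach. Distribution calibration for regression. *ICML*, 2019.

Z. Zhang. Efficient sequential calibration with $O(T^{2/3-\epsilon})$ error bound. arXiv:2607.12928, 2026.

## A Proofs

We use the standard guarantee for exponential weights (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). With $n$ actions and a known horizon $s$, it deterministically chooses distributions $q_1,\dots,q_s$ such that, for every sequence of gains $g_i\in[0,1]^n$ and every distribution $q$,
$$\sum_{i\le s}\langle g_i,q-q_i\rangle\le\sqrt{(s/2)\ln n}.\tag{4}$$
The bound holds pathwise, so $g_i$ may depend on $q_i$.

Our algorithms choose an *index* and output the forecast stored under it. We bound the error after grouping rounds by index. By the triangle inequality, merging indices with equal forecasts can only reduce the error.

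### A.1 Proof of Proposition 1

The distribution $p_j(u)$ will depend only on the $(j-1)$-block $b$ containing $u$. Denote it by $p_j(b)$. Define the gain of $b$ by
$$g_b(o)=\operatorname*{avg}_{u\subset b}\Lambda\big(p(u);\nu_1(u),\dots,\nu_{j-1}(u),\delta_o,p_{j+1}(u),\dots,p_\ell(u)\big).$$
For $i<j$ and $u\subset b$, the block $I_i^+(u)$ lies in $b$ or in the next $(j-1)$-block. Hence $g_b$ is known by the end of that next block.

Each $j$-block has $H$ sub-blocks $b$. Start two fresh copies of exponential weights on $\mathcal O$, one for the odd sub-blocks and one for the even sub-blocks. They choose $p_j(b)$ and receive $g_b$. Each copy receives its gain before its next choice, so the rule is online.

Define
$$h_j(u)=\Lambda\big(p(u);\nu_1(u),\dots,\nu_j(u),p_{j+1}(u),\dots,p_\ell(u)\big).$$
Within one $j$-block, $\nu_j(u)$ is a single distribution $\nu_j$. Averaging over that block and applying (4) to both copies gives
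$$\operatorname*{avg}_u\big(h_j(u)-h_{j-1}(u)\big)=\frac1H\sum_b\langle g_b,\nu_j-p_j(b)\rangle\le\sqrt{\frac{\ln|\mathcal O|}H}.$$
Average over the $j$-blocks in $I$ and sum over $j=1,\dots,\ell$. The sum telescopes from $h_0(u)=\Lambda(p(u);p(u))$ to $h_\ell(u)=\Lambda(p(u);\nu(u))$. □

### A.2 Proof of Theorem 1

We first control the effect of drawing an index at random.

**Lemma 1.** *In each of $T$ rounds, suppose at most one index $i^t$ is drawn from a fixed set of size $V$, with conditional probabilities $\pi^t(i)$. Let $x_i^t$ be signed measures determined before the draw, with $\|x_i^t\|\le1$. Then*
$$\mathbb E\sum_i\Big\|\sum_t(\mathbb I(i^t=i)-\pi^t(i))x_i^t\Big\|\le\sqrt{2TV\ln(2|\mathcal C|)}.$$

*Proof.* The sum of norms is a maximum over the $(2|\mathcal C|)^V$ ways to assign a sign and an event to each index. Each assignment gives a martingale whose increments have conditional range of length at most $2$. By Hoeffding's lemma, its moment generating function at $\lambda$ is at most $e^{\lambda^2T/2}$. The expected maximum is therefore at most $V\ln(2|\mathcal C|)/\lambda+\lambda T/2$. Optimize over $\lambda>0$. □

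*Proof of Theorem 1.* The indices are the finished units and one extra index for the first $L$ rounds. Thus $V\le2T/M$. For $t>L$,
$$\pi^t(u)=\sum_{j=1}^\ell\frac{\mathbb I(t\in I_j^+(u))}{\ell H^j}.\tag{5}$$

Call $u$ *complete* if it lies in one of the $\ell$-blocks numbered $2,\dots,\lfloor T/L\rfloor-1$. For such a unit, every $I_j^+(u)$ lies in $(L,T]$. Hence $\sum_t\pi^t(u)=M$, and Jensen's inequality gives
$$\Big\|\sum_t\pi^t(u)(\delta_{Y^t}-F_u)\Big\|=M\Big\|\frac1\ell\sum_j(\nu_j(u)-p_j(u))\Big\|\le M\Lambda(p(u);\nu(u)).$$
By Proposition 1 and (1), these terms sum to at most $T\big(c_0\sqrt{d/\ell}+\ell\sqrt{\ln N/H}\big)$.

The complete units carry total probability mass at least $T-3L$. All other indices therefore contribute at most $3L$. Since $Y^t$ is chosen before the draw, Lemma 1 applies with $x_u^t=\delta_{Y^t}-F_u$, taking $x_u^t=0$ until $F_u$ is defined. This proves the error bound.

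Sauer's lemma gives $|\mathcal C|\le(N+1)^d$. Each of the four terms is then at most $\varepsilon/4$ for suitable
$$\ell=O(d/\varepsilon^2),\qquad H=O(\ell^2\ln N/\varepsilon^2),\qquad M=O(d\ln N/\varepsilon^2),$$
and every $T\ge12MH^\ell/\varepsilon$. □

### A.3 Proof of Theorem 2

The proof has three steps.

1. We reweight independent samples to reduce their error.
2. We transfer this to any sequence of distributions that are announced before each forecast.
3. We generate the announcements ourselves.

Fix an integer $m$, and let $\mathcal G$ be the set of averages of $m$ point masses on $[N]$. Then $|\mathcal G|\le N^m$. Every distribution is within $1/m$ of a member of $\mathcal G$, by rounding its CDF down to multiples of $1/m$.

**Step 1: reweighting.** We prove the following lemma at the end of this subsection.

**Lemma 2.** *Let $\ell\ge2$ be a power of two and $p_1,\dots,p_\ell$ distributions on $\mathcal G$. Let $G_j\sim p_j$ be independent, and put $F=\frac1\ell\sum_j\mathbb EG_j$. There are functions $a_j=a_j(G_1,\dots,G_j)\in[1/2,3/2]$, depending on $p$, such that*
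$$\mathbb E\Big\|\sum_ja_j(G_j-F)\Big\|\le c_1\ln^2\ell$$
*for an absolute constant $c_1$.*

**Step 2: announced distributions.** We define a *layer*. It receives inputs $G^1,G^2,\ldots\in\mathcal G$ and keeps its own clock, which counts those inputs. After seeing an input, it either chooses an index or declines.

The layer runs Proposition 1 with $\mathcal O=\mathcal G$ and the test
$$\Lambda(p;G_1,\dots,G_\ell)=\frac2{3\ell}\Big\|\sum_ja_j(G_j-F)\Big\|\in[0,1].$$
It stores as $F_u$ the distribution $F$ associated with $p(u)$.

Call $u$ *regular* if $I_{j-1}^+(u)\subset I_j(u)$ for all $2\le j\le\ell$. At most an $\ell/H$ fraction of the units in an $\ell$-block are irregular. For regular $u$, use the weights associated with $p(u)$ to define
$$\bar a_j(u,G)=\mathbb E\,a_j(G_1,\dots,G_{j-1},G),\qquad G_i\sim\nu_i(u)\text{ independently}.$$
Regularity ensures that this function is known before $I_j^+(u)$ begins. For irregular $u$, put $\bar a_j=1$.

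On its first $L$ inputs, the layer chooses an extra index with a fixed forecast. On each later input, it chooses $u$ with probability
$$\pi^t(u)=\sum_j\frac{\mathbb I(t\in I_j^+(u))}{\ell H^j}\cdot\frac23\,\bar a_j(u,G^t),$$
and it declines with the remaining probability. These probabilities lie between one third of (5) and (5). In particular, the layer declines with probability at most $2/3$.

For a complete regular unit,
$$\sum_t\pi^t(u)(G^t-F_u)=\frac{2M}{3\ell}\,\mathbb E\sum_ja_j(G_j-F_u),$$
where the $G_j\sim\nu_j(u)$ are independent. Its norm is at most $M\Lambda(p(u);\nu(u))$. By comparison with (5), each complete irregular unit contributes at most $M$, and all remaining indices together contribute at most $3L$. Proposition 1 and Lemma 2 now show that, on every sequence of $n$ inputs,
$$\sum_u\Big\|\sum_t\pi^t(u)(G^t-F_u)\Big\|\le\eta n+3L,\qquad\eta=\frac{c_1\ln^2\ell}\ell+\ell\sqrt{\frac{m\ln N}H}+\frac\ell H.\tag{6}$$

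Chain $R$ layers, passing each declined input to the next layer. If all layers decline, use one final index with a fixed forecast. From now on $t$ denotes the global round, $i^t$ the chosen index, and $F_i$ the forecast stored under $i$. Assume $T\ge L$.

The expected total number of inputs to the layers is at most $3T$. The expected number of uses of the final index is at most $(2/3)^RT$. Apply (6) and Lemma 1 to each layer, with zero probabilities in rounds that do not reach it. Even for adaptive announcements, we obtain
$$\mathbb E\,\frac1T\sum_i\Big\|\sum_{t:\,i^t=i}(G^t-F_i)\Big\|\le3\eta+\frac{3RL}T+\Big(\frac23\Big)^R+2R\sqrt{\frac{\ln(2N)}M}.\tag{7}$$

**Step 3: generating announcements.** The possible indices form a fixed set of size $V\le3RT/M$. Run exponential weights over the $(2N)^V$ assignments of a sign $\sigma_i$ and a threshold event $C_i$ to each index. An assignment receives gain
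$$\sigma_{i^t}(\delta_{Y^t}-G^t)(C_{i^t})\in[-1,1].$$

Before round $t$, let $A(G,y)$ be the expected gain if we announce $G$ and the label is $y$. The expectation is over the current weights and the index that the chain would choose on input $G$.

For every distribution $P$ of $y$, some $G\in\mathcal G$ has $\|P-G\|\le1/m$, and hence $\mathbb E_{y\sim P}A(G,y)\le1/m$. By the finite minimax theorem, there is a distribution of $G$ under which $\mathbb EA(G,y)\le1/m$ for every $y$. Draw $G^t$ from this distribution and output the chain's forecast.

The largest total gain of an assignment equals the sum of norms below. Thus (4), rescaled to $[-1,1]$, gives
$$\mathbb E\sum_i\Big\|\sum_{t:\,i^t=i}(\delta_{Y^t}-G^t)\Big\|\le\frac Tm+\sqrt{2TV\ln(2N)}.$$
Combining this with (7),
$$\mathbb E\,\mathrm{Cal}_T\le\frac1m+3\eta+\frac{3RL}T+\Big(\frac23\Big)^R+5R\sqrt{\frac{\ln(2N)}M}.$$
Choose $m=O(1/\varepsilon)$, $R=O(\ln(1/\varepsilon))$ and $\ell=O(\varepsilon^{-1}\ln^2(1/\varepsilon))$. Then choose $H,M\le\varepsilon^{-O(1)}\ln N$ large enough. Each of the five terms is at most $\varepsilon/5$ for every $T\ge15RMH^\ell/\varepsilon$. □

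*Proof of Lemma 2.* For $k=1,\dots,\ell-1$, cut $[N]$ immediately before and after the smallest label at which the CDF of $F$ reaches $k/\ell$. Each resulting interval is a singleton or has $F$-mass at most $1/\ell$. Add empty intervals until there are $2\ell$.

Build a complete binary tree on these intervals. It has $s=\log_2(2\ell)+1$ levels. For a signed measure $\mu$, let $v(\mu)$ list the masses of all tree nodes, divided by $\sqrt s$. Every distribution $G$ has $\|v(G)\|_2\le1$. The union of the first $k$ intervals is a disjoint union of at most $s$ nodes. Its $\mu$-mass is therefore $s\langle w_k,v(\mu)\rangle$ for a fixed vector with $\|w_k\|_2\le1$.

Put $v_j=v(G_j)$, $c=16\ln(6\ell^2)$ and $S_0=0$. Define
$$b_j=1-\langle S_{j-1},v_j\rangle/c,\qquad S_j=S_{j-1}+b_jv_j-\mathbb Ev_j.$$
Let $a_j$ be $b_j$ clipped to $[1/2,3/2]$. We claim that
$$\mathbb Ee^{\langle\theta,S_j\rangle}\le e^{c\|\theta\|_2^2}\qquad\text{whenever }\|\theta\|_2\le1/2.\tag{8}$$

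The claim holds for $j=0$. For the induction step, put $X=\langle\theta,v_j\rangle$ and $\theta'=\theta-(X/c)v_j$. Then
$$\langle\theta,S_j\rangle=\langle\theta',S_{j-1}\rangle+X-\mathbb EX,\qquad c\|\theta'\|_2^2\le c\|\theta\|_2^2-X^2.$$
Condition on $v_j$, which is independent of $S_{j-1}$, and apply the induction hypothesis to $\theta'$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$,
$$\mathbb Ee^{\langle\theta,S_j\rangle}\le e^{c\|\theta\|_2^2}e^{-\mathbb EX}\,\mathbb Ee^{X-X^2}\le e^{c\|\theta\|_2^2}e^{-\mathbb EX}(1+\mathbb EX)\le e^{c\|\theta\|_2^2}.$$
This proves (8).

Taking $\theta=\pm w/4$ gives $\Pr(|\langle w,S_j\rangle|>c/2)\le2e^{-c/16}$ for $\|w\|_2\le1$. Apply this to the $\ell$ products $\langle v_j,S_{j-1}\rangle$, using independence, and to the $2\ell$ products $\langle w_k,S_\ell\rangle$. With probability at least $1-1/\ell$, all of them are at most $c/2$ in absolute value.

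On this event no weight is clipped. The measures $\sum_ja_jG_j$ and $\ell F$ then differ by at most $sc/2$ on every prefix ending at a cut, and in total mass. By monotonicity between cuts, they differ by at most $sc/2+1$ on every prefix. Hence $\|\sum_ja_j(G_j-F)\|\le sc+1$. Outside the event, the norm is at most $3\ell/2$. Its expectation is thus at most $sc+5/2=O(\ln^2\ell)$. □

### A.4 Proof of Corollary 1

Put $\beta=\varepsilon/14$ and $K=\lceil1/\beta\rceil$. Divide $[-B,B]$ into $N=\lceil2B\rho/\beta^2\rceil$ equal cells. Each cell has conditional probability at most $\beta^2$.

Run Theorem 2 on the cell of each label, for a horizon $T_0$ that gives error $\beta$. Spread each forecast uniformly within cells. The resulting CDF $F$ is continuous, so its quantile function $Z$ is strictly increasing and satisfies $F(Z_\alpha)=\alpha$.

Let $\hat F$ be the empirical CDF of the labels on the rounds with forecast $F$. If $Z_\alpha$ lies in the cell $[a,b]$, then $F(a)\le\alpha\le F(b)$, so
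$$|\hat F(Z_\alpha)-\alpha|\le\max_{x\in\{a,b\}}|\hat F(x)-F(x)|+\hat F(b)-\hat F(a).$$
Use this for $\alpha=1/K,\dots,(K-1)/K$. In each round, the label falls in one of the corresponding cells with probability at most $(K-1)\beta^2\le\beta$. Passing to all $\alpha$ by monotonicity adds at most $1/K\le\beta$. One run therefore has expected unnormalized error at most $3\beta T_0$ in the sense of (3).

Next, round $\tilde Z^t$ to a nondecreasing step function with $K$ equal steps and values on a grid of spacing $2B/K$. This can be done with $L^1$ error at most $4B/K$, and there are at most $\binom{2K}K\le4^K$ possible results. Keep a separate copy of the algorithm for each result, and restart each copy after every $T_0$ of its own rounds.

At most $T/T_0+4^K$ runs start. Conditional on starting, each has expected error at most $3\beta T_0$ when continued to its full length, using uniform labels if necessary. The unfinished runs contain at most $4^KT_0$ rounds. For $T\ge4^KT_0/\beta$, the expected sum of the errors of all runs is therefore at most $5\beta T$. This proves (3), and the required horizon has the stated form.

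Finally, consider the rounds of one run that have forecast $Z$, and let $Z'$ be that run's step function. By convexity of the pinball loss, summing over these rounds gives
$$\sum_t\big(\mathcal L(Z,Y^t)-\mathcal L(Z',Y^t)\big)\le\int_0^1(Z_\alpha-Z'_\alpha)\sum_t(\mathbb I(Y^t\le Z_\alpha)-\alpha)\,d\alpha.$$
The right side is at most $2B$ times the calibration error of these rounds. The loss is also $1$-Lipschitz in the $L^1$ distance between quantile functions. The expected excess loss per round is thus at most $10B\beta+4B\beta=\varepsilon B$. □

### A.5 Proof of Theorem 3

We first reduce the problem to a statement about one round. We then construct the labels and verify that statement in both cases.

For $0<\gamma\le1$, call round $t$ *hard* if every set $S$ of rounds with $\min S=t$ satisfies
$$\Big\|\sum_{s\in S}(\delta_{Y^s}-F^t)\Big\|\ge\gamma|S|.$$

**Lemma 3.** *If each round is hard with probability at least $1-\gamma/4$, then $\mathbb E\,\mathrm{Cal}_T\ge\gamma/2$.*

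*Proof.* Consider a forecast used $n$ times. Let $k$ be the number of its uses before its first hard round, with $k=n$ if there is none. Its error is at least $\gamma(n-k)-k\ge\gamma n-2k$. Summed over forecasts, the numbers $k$ total at most the number of rounds that are not hard. That number has expectation at most $\gamma T/4$. □

**The labels.** Take an ordered set consisting of an alphabet $\Sigma$ and a blank symbol. Index the rounds by the first $T$ elements of $[H]^\ell$ in lexicographic order. For every $j\le\ell$, every $(t_1,\dots,t_{j-1})\in[H]^{j-1}$ and every $k\in[H+1]$, draw an independent uniform symbol $\xi(t_1,\dots,t_{j-1},k)\in\Sigma$.

The label $Y^t$ is a string of $\ell$ words, each of length $H+1$. Slot $k$ of word $j$ holds $\xi(t_1,\dots,t_{j-1},k)$ if $k\le t_j$, and a blank otherwise. Order the strings lexicographically and identify them with the first $(|\Sigma|+1)^{\ell(H+1)}$ labels.

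Fix a round $t$. Put $k_j=t_j+1$ for $j<\ell$ and $k_\ell=t_\ell$. Let $\zeta_j=\xi(t_1,\dots,t_{j-1},k_j)$, and let $z$ be $Y^t$ with slot $k_\ell$ of word $\ell$ made blank.

Divide the rounds $s\ge t$ into $\ell$ groups. For $j<\ell$, group $j$ contains the rounds that first differ from $t$ in coordinate $j$. Group $\ell$ contains the rest, including $t$. The construction has two properties.

1. If $s$ is in group $j$, then $Y^s$ agrees with $z$ before slot $k_j$ of word $j$. In that slot, $Y^s$ has $\zeta_j$ and $z$ has a blank.
2. The variables $\zeta_1,\dots,\zeta_\ell$ are used neither in $z$ nor in any label before round $t$. Hence they are i.i.d. uniform and independent of $(z,F^t)$.

**Part (a).** Take $|\Sigma|=32\ell^3$ and $\gamma=1/(4\ell)$. Let $J_j$ be the set of strings that agree with $z$ before slot $k_j$ of word $j$ and have $\zeta_j$ in that slot. This set is an interval, and it contains all labels of group $j$.

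Different values of $\zeta_j$ give disjoint intervals, so $\mathbb EF^t(J_j)\le1/|\Sigma|$. By Markov's inequality and a union bound, $F^t(J_j)\le1/(2\ell)$ for all $j$, except with probability at most $2\ell^2/|\Sigma|=\gamma/4$.

On this event, take any $S$ with $\min S=t$. Some group $j$ contains at least $|S|/\ell$ of its rounds, so the error on $J_j$ is at least $|S|/(2\ell)$. An interval is the difference of two prefixes, so the Kolmogorov error is at least $\gamma|S|$. Thus $t$ is hard, and Lemma 3 proves (a).

**Part (b).** Take $\Sigma=\{-1,+1\}$ with blank symbol $0$, and generate the $r$ coordinates independently by the construction above. Put $\gamma=3\varepsilon$, so that $\ell\le\ln r/(64\gamma^2)$. We may assume $\gamma\le1/4$.

For coordinate $i$, write $z^{(i)}$ and $\zeta^{(i)}\in\{\pm1\}^\ell$ for the objects defined above. Set
$$C_i=\{y:y_i\le z^{(i)}\},\qquad f_i=1-2F^t(C_i).$$
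The labels of group $j$ lie in $C_i$ exactly when $\zeta^{(i)}_j=-1$. If a fraction $w_j$ of $S$ lies in group $j$, then
$$\frac1{|S|}\sum_{s\in S}(\delta_{Y^s}-F^t)(C_i)=\frac{f_i-\langle w,\zeta^{(i)}\rangle}2.\tag{9}$$

Let $x^{(i)}=\zeta^{(i)}$ if $f_i\le0$, and $x^{(i)}=-\zeta^{(i)}$ otherwise. By property 2, the $x^{(i)}$ are independent and uniform on $\{\pm1\}^\ell$. The absolute value of (9) is at least $\langle w,x^{(i)}\rangle/2$.

Call $i$ *good* if the entries of $x^{(i)}$ have average at least $4\gamma$, and let $q$ be the probability of this event. Suppose that a good index exists and that, for every $j$, the average of $x^{(i)}_j$ over good $i$ is at least $2\gamma$. Then for every probability vector $w$, some good $i$ has $\langle w,x^{(i)}\rangle\ge2\gamma$. Hence $t$ is hard.

Condition on the set of good indices, and let $g$ be its size. The good vectors are independent, and by symmetry each of their entries has mean at least $4\gamma$. Hoeffding's inequality bounds the probability that $t$ is not hard by $\ell e^{-2g\gamma^2}$. This bound also holds for $g=0$. Since $g$ is binomial with parameters $r$ and $q$,
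$$\Pr(t\text{ is not hard})\le\ell\big(1-q+qe^{-2\gamma^2}\big)^r\le\ell e^{-rq\gamma^2}.$$

It remains to bound $q$. Some attainable average $a\le1$ of $\ell$ signs lies in $[4\gamma,4\gamma+2/\ell]$. The method of types, together with $\mathrm{KL}\big(\frac{1+a}2\,\|\,\frac12\big)\le a^2$, gives
$$q\ge\frac{e^{-\ell a^2}}{\ell+1}\ge\frac{e^{-32\ell\gamma^2-8}}{\ell+1}\ge\frac{e^{-8}}{(\ell+1)\sqrt r}.$$
Since $r\ge\varepsilon^{-10}$, we have $rq\gamma^2=\Omega(r^{1/10}/\ln r)$, whereas $\ln(4\ell/\gamma)=O(\ln r)$. For sufficiently small $\varepsilon$, round $t$ therefore fails to be hard with probability at most $\gamma/4$. Lemma 3 gives $\mathbb E\,\mathrm{Cal}_T\ge3\varepsilon/2$. □
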